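\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proper}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\bn}{\bar{n}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{\bf An Adaptive Observer with Random Current Pulses for Charge-State and Crossover Estimation in Disproportionation Redox Flow Batteries under Bounded Voltage Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive observer of Ascencio, Smith, Monroe and Howey estimates the charge state and crossover of a disproportionation redox flow battery up to an ultimate bound that grows with the measurement error. This article removes that noise floor by adding random pulses of arbitrarily small amplitude to the current. The voltage error may be any signal bounded by $\bn$ that does not react to a pulse within the same pulse period. The battery must stay in a compact operating range and have a known Nernst-type voltage curve. Its unknown Lipschitz crossover law may depend only weakly on the reservoir state, and must be monotone unless the battery follows a fixed schedule. If the law describes the flux exactly and changes rarely, the time-averaged squared state error tends to zero almost surely, for every $\bn$ and without a finite parametrization. For a fixed monotone law of the cell state, expanded in a smooth and locally independent basis up to a residual $\be\le\bn$, and for a long enough pulse period, the root-mean-square errors of state, parameters and flux are $O((\be\bn^2)^{1/3})$. For constant flow and a state-independent overpotential, this order is optimal for the state among all observers and all bounded currents planned one period ahead. Ultimate boundedness is retained for every realization.
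\end{abstract}

\section{Introduction}
Active species that cross the separator of a redox flow battery discharge it internally. Neither this flux nor the state of charge is measured directly, so both have to be inferred from the terminal voltage, which is subject to bias and drift.

For disproportionation redox flow batteries (DRFBs), Ascencio, Smith, Monroe and Howey \cite{ASMH} formulated a two-state model and wrote the flux as $\Psi\theta+\varepsilon$, with known basis functions $\Psi$, unknown parameters $\theta$ and a residual $|\varepsilon|\le\be$. Their Theorem~1 states that, if a linear matrix inequality and equality are feasible, an adaptive observer has uniformly ultimately bounded (UUB) errors. The radius for the state contains separate terms proportional to $\be$ and to the measurement error, and the radius for $\theta$ is at least the prior bound on $\theta$. An augmented observer by the same authors converges exponentially to a residual set \cite{ASHM}. General designs based on finite excitation \cite{TD}, moving horizons \cite{MKZ} and banks of observers \cite{Meijer} also leave an error margin that depends on the disturbances.

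Bounded noise can be rejected when it is independent of the excitation. Goldenshluger and Polyak \cite{GP} showed this for linear regression with random inputs, and Granichin \cite{Gran} for linear filtering. Recently, Glushchenko and Lastochkin \cite{GL} obtained arbitrarily small errors for linear regressions and state-affine systems, given a stationary, persistently exciting regressor of which enough components are independent of the perturbation. In the DRFB the flux is an unknown nonlinear function of the hidden state, so no such regressor is measured. For lithium-ion cells, Zhao, Duncan and Howey \cite{ZDH} used the nonlinearity of the voltage curve to separate the charge state from a \emph{constant} sensor bias.

This article treats time-varying bounded voltage errors together with an unknown crossover law. Theorem~\ref{main} keeps the UUB conclusion of \cite{ASMH}, with no matrix conditions, and strengthens it in two ways. When $\be=0$ and the law changes rarely, the mean-square state error is zero although the voltage error persists. For a fixed monotone law in a regular basis, such as the one used in the experiments of \cite{ASMH}, the additive dependence on $\be$ and on the voltage error bound $\bn$ becomes $(\be\bn^2)^{1/3}$, for the state and the parameters alike. These are bounds on time averages; Corollary~\ref{point} gives pointwise versions for laws of positive slope.

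The improvements need hypotheses that \cite{ASMH} does not make. Small random pulses are added to the current, and the voltage error must not react to them at once. The voltage curve must have a positive third derivative, as the Nernst curve does, and the state must remain in a compact range. The law may depend only weakly on the reservoir state, and either it is monotone or the operation is scheduled in advance. Theorem~\ref{lower} shows that the order $(\be\bn^2)^{1/3}$ is optimal for the state. It also shows that an error of order $\bn$ can return if the pulses, or the last alternative, are dropped.

Several tools are borrowed. The observer is a bank of models, as in \cite{Meijer}, with weights shared as in \cite{HW} and analysed by an exponential moment argument as in \cite{Zhang}. Predictions are centred over the random input, following \cite{GP,GTMK}. Signal injection was used in \cite{Combes} to measure the slope of an output map, and random inputs are known to excite analytic regressors \cite{Musavi}. Lemma~\ref{track} is inspired by synchronization by noise in order-preserving systems \cite{FGS}. The lower bounds use the methods of Le Cam and Assouad \cite{Tsy}. The main new step is Lemma~\ref{sep}, which shows that the pulse response determines the cell state even though an unknown law also shapes that response.

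\subsection{Notation}
The norm $\|\cdot\|$ is the maximum norm, vector inequalities are componentwise, and $\mathbf 1=[1,1]^\top$. Units are fixed throughout. We write
\[
\av{\phi}=\limsup_{t\to\infty}\frac1t\int_0^t\phi ,\qquad
\av{\phi_k}=\limsup_{N\to\infty}\frac1N\sum_{k<N}\phi_k .
\]
The positive constants $c,C$ may change from line to line. They depend on the battery, its operating range, the class of laws, the pulse parameters $\delta,\tau$ and an arbitrary fixed upper limit for $\bn$. They do not depend on $\be$, $\bn$, the jump rate or the resolution of the bank. The \emph{strong law} is the following fact: martingale differences $X_i$ with $\sum_i\E X_i^2/i^2<\infty$ satisfy $\sum_{i\le N}X_i=o(N)$ almost surely (a.s.).

\section{Modeling DRFBs}
\subsection{Isothermal Lumped Parameter Model}
Let $x=[SOC,SOC_{\rm cell}]^\top$ collect the overall and half-cell states of charge. The model of \cite{ASMH}, with a voltage error $n$, is
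\begin{align}
\dot x_1&=-rb\,(Q_x+I/\cF),\qquad
\dot x_2=\frac{Q}{V_{\rm p}}(x_1-x_2)-b\,(Q_x+I/\cF),\label{plant}\\
V_{\rm out}&=\Gamma(x_2,I)+n,\qquad
\Gamma(x_2,I)=E^0_{\rm cell}+\frac{2\mathcal{RT}}{\cF}\ln\frac{x_2}{1-x_2}+V_R(x_2,I).\label{volt}
\end{align}
Here $Q_x$ is the crossover flux, $I$ the current, $Q$ the flow rate and $V_R$ the overpotential. The symbols $\cF,\mathcal R,\mathcal T$ denote Faraday's constant, the gas constant and the temperature. Further, $V_{\rm p}$ is the pore volume of the half-cell, $r=V_{\rm p}/V_{\rm res}\in(0,1)$ is its ratio to the reservoir volume, and $b=1/(c_0V_{\rm p})$, with $c_0$ the initial concentration.

In the coordinates $z_1=(x_1-rx_2)/(1-r)$ and $z_2=x_2$, the model reads
\begin{equation}\label{z}
\dot z_1=a_1(z_2-z_1),\qquad \dot z_2=a_2(z_1-z_2)-b\,(Q_x+I/\cF),
\end{equation}
where $a_1=Q/V_{\rm res}$ and $a_2=(1-r)Q/V_{\rm p}$. The flux does not enter the equation of the reservoir state $z_1$. This is the classical decoupling of an unknown input \cite{Hautus}.

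\subsection{General Approximate Model with Current Pulses}
Fix a period $\tau>0$ and an amplitude $\delta>0$, however small. Block $k$ is the interval $(k\tau,(k+1)\tau]$. With $t$ measured from the start of that block, the applied current is
\begin{equation}\label{pulse}
I(t)=I_0(t)-\lambda_k\,1_{\{t<T_k\}},
\end{equation}
where $I_0$ is the current chosen by the operator. The pulses $\omega_k=(\lambda_k,T_k)$ are independent, uniform on $[-\delta,\delta]\times[0,\tau]$, and known to the observer. All signals are Lebesgue measurable, and the following conditions are assumed.

\begin{cond}\label{c1}
The signals $Q$ and $I_0$ are measured, with $0<Q_{\rm m}\le Q\le Q_{\rm M}$ and $|I_0|+\delta\le I_{\rm M}$. The state $z$ stays in $J^2$, where $J\subset(0,1)$ is a known compact interval of positive length.
\end{cond}

\begin{cond}\label{c2}
The map $\Gamma$ is known. On $J\times[-I_{\rm M},I_{\rm M}]$ it is continuous together with its first three derivatives in $x_2$, and $\partial\Gamma\ge\gamma_\Gamma>0$, $\partial^3\Gamma>0$. The voltage error satisfies $|n(t)|\le\bn$ for a known $\bn>0$.
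\end{cond}

\begin{cond}\label{c3}
The flux is $Q_x(t)=f_t(z(t),v(t))+\varepsilon(t)$, where $|\varepsilon|\le\be$ and $v$ is a measured signal with values in a compact subset $\Omega$ of a Euclidean space. The law $f_t$ is piecewise constant in $t$, with asymptotically at most $\nu$ jumps per unit time. It belongs to a known class $\cL$ of functions on $\mathbb R^2\times\Omega$ that have a common bound and a common Lipschitz constant. Their Lipschitz constant in $z_1$ is at most $(1-r)c_0Q_{\rm m}$.
\end{cond}

\begin{cond}\label{c4}
There is a filtration $(\cG_k)$ such that $\omega_k$ is independent of $\cG_k$ and the following are $\cG_k$-measurable: all signals, laws and pulses up to time $k\tau$; the restrictions of $I_0,Q,v$ to block $k$; and a function $n_k$ on block $k$, bounded by $\bn$, that equals $n$ once the pulse has ended.
\end{cond}

The logarithm in \eqref{volt} has first derivative at least $4$ and third derivative $2x_2^{-3}+2(1-x_2)^{-3}\ge32$. Thus the requirements on $\Gamma$ hold, for example, whenever $V_R$ is a continuous function of $I$ alone. The class used in \cite{ASMH} is $\cL=\{\Psi\theta:\|\theta\|\le\gamma_\theta\}$, but $\cL$ may also be infinite dimensional. Condition~\ref{c4} admits every deterministic error signal, as well as errors and feedback that react to the pulses one block later. During a pulse the error may depend on that pulse. The residual $\varepsilon$ may depend on the pulses in any way.

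The following additional properties are assumed only where they are named.
\begin{itemize}
\item[(M)] \emph{Monotone law.} Every $f_t$ is nondecreasing in $z_1$ and $z_2$.
\item[(S)] \emph{Scheduled operation.} The signals $I_0,Q,v$ are deterministic.
\item[(C)] \emph{Cell law.} The laws in $\cL$ depend only on $z_2$, and $\tau>(V_{\rm res}/Q_{\rm m})\ln(Q_{\rm M}/Q_{\rm m})$.
\item[(R)] \emph{Regular basis.} Property (C) holds and $\cL=\{\Psi\theta:\|\theta\|\le\gamma_\theta\}$, where the components of $\Psi$ are $C^2$ and linearly independent on every nondegenerate interval.
\end{itemize}
Fickian crossover satisfies (M). For the volumes and flow limits of \cite{ASMH}, the inequality in (C) holds when $\tau\ge27$~s. Normalized Gaussians with equal widths and distinct centres have the independence required in (R), because distinct exponentials do.

\section{Adaptive Observer Design}
The observer compares the measured voltage with the part of each model prediction that depends on the pulse. By Condition~\ref{c4}, that part is uncorrelated with the voltage error.

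\subsection{Adaptive Observer}
On a given block, a \emph{model} consists of an initial state in $J^2$ and a law $f\in\cL$. Its trajectory $z(t,\omega)$ solves \eqref{z} with $Q_x=f(z,v)$, the measured $I_0,Q,v$, and a pulse $\omega=(\lambda,T)$ that need not be the applied one. All these trajectories lie in $K^2$ for a fixed compact interval $K\supset J$. Extend $\Gamma(\cdot,I)$ to $K$ as a $C^2$ function whose third derivative outside $J$ is a large constant. Then $c\le\partial\Gamma\le C$ and, almost everywhere, $c\le\partial^3\Gamma\le C$ on $K$.

The pulses that have ended by time $t$ form the rectangle $R_t=[-\delta,\delta]\times[0,t]$. Define the predicted voltage, its mean and its centred part by
\[
Y(t,\omega)=\Gamma(z_2(t,\omega),I_0(t)),\qquad
\bar Y(t)=\frac1{2\delta t}\int_{R_t}Y(t,\omega)\,d\omega,\qquad
Y^\circ=1_{\{T\le t\}}(Y-\bar Y).
\]
For each $t$, the mean of $Y^\circ(t,\cdot)$ over all pulses is zero.

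The bank has three parameters: a mesh $\gamma$, an accuracy $\eta$ and an integer $H$. Let $Z_\gamma$ be the square grid of mesh $\gamma$ in $J^2$, anchored at a corner. Let $\cL_\eta\subset\cL$ be a finite set that approximates every law to within $\eta$ on $K^2\times\Omega$; it exists by the Arzel\`a--Ascoli theorem. Blocks are grouped into \emph{epochs} of $H$ blocks. At the start of an epoch, one member $j$ is launched for each pair in $Z_\gamma\times\cL_\eta$. It runs \eqref{z} with its own law $f^j$ and the applied inputs, and its state $z^j$ is clipped to $J^2$ after every block.

The members carry weights $p_j$ that sum to one and are initially equal. After block $k$ they are updated by the adaptation law
\begin{equation}\label{law}
p_j\leftarrow\frac{p_je^{-\beta_k\ell_j}}{\sum_ip_ie^{-\beta_k\ell_i}},\qquad
\ell_j=\frac1\tau\int_{T_k}^{\tau}\Big(V_{\rm out}-\sum_ip_i\bar Y_i-Y_j^\circ(t,\omega_k)\Big)^2dt,\qquad
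\beta_k=\frac1{72\sigma_k^2},
\end{equation}
with a scale $\sigma_k$ given below. At the end of an epoch, a member with final state $z$ and law $f$ passes to the new member $(z',f')$ the fraction
\begin{equation}\label{share}
\frac{(1+\|z'-z\|/\gamma)^{-3}}{\sum_{z''\in Z_\gamma}(1+\|z''-z\|/\gamma)^{-3}}
\left(\frac{1_{\{f'=f\}}}2+\frac1{2|\cL_\eta|}\right)
\end{equation}
of its weight. The sum in the denominator is bounded by an absolute constant.

Let $y(t)\in J$ minimize $|\Gamma(y,I(t))-V_{\rm out}(t)|$. This is the output used in \cite{ASMH}, and $|y-z_2|\le\bar w:=\bn/\gamma_\Gamma$. Using the weights held at the start of the current block, let $\hat z_2$ be the point of $[y-\bar w,y+\bar w]$ nearest to $\sum_jp_jz_2^j$. The remaining estimates are
\begin{equation}\label{est}
\dot{\hat z}_1=a_1(\hat z_2-\hat z_1),\qquad
\hat x=\begin{bmatrix}(1-r)\hat z_1+r\hat z_2\\ \hat z_2\end{bmatrix},\qquad
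\hat Q_x=\sum_jp_jf^j(z^j,v),\qquad \hat\theta=\sum_jp_j\theta^j,
\end{equation}
where $\hat z_1(0)\in J$ and the last formula applies when $f^j=\Psi\theta^j$. A tilde denotes a true value minus its estimate. Three tunings are used.

\medskip\noindent\emph{Fixed tuning.} For $\eta\in(0,1/2]$, take $\gamma=\eta$, $H=\lceil\eta^{-1/2}\rceil$ and $\sigma_k=\bn+2\sup|\Gamma|$, with the supremum over $K\times[-I_{\rm M},I_{\rm M}]$.

\medskip\noindent\emph{Refined tuning.} In epoch $i$, use the fixed tuning with $\eta=\eta_i$. The sets $\cL_{\eta_i}$ are nested, and \eqref{share} uses the parameters of the new epoch. Let $\eta_i$ decrease to zero so slowly that $H_i$, $\ln|\cL_{\eta_i}|$ and the number of changes of $\eta$ up to epoch $i$ are all $O(i^{1/4})$.

\medskip\noindent\emph{Pruned tuning.} For $0<\be\le\bn$, take $\eta=\be$, $\gamma=(\be\bn^2)^{1/3}$ and $H=\lceil\gamma/\be\rceil$. Form the coarse estimate $z^{\rm c}=[z_1^{\rm c},y]^\top$, where $\dot z_1^{\rm c}=a_1(y-z_1^{\rm c})$ and $z_1^{\rm c}(0)\in J$. After a known time, $\|z^{\rm c}-z\|\le2\bar w$. From then on, apply two rules with a sufficiently large constant $C_1\ge1$.
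\begin{enumerate}
\item After block $k$, strike a law permanently if its model, started at $z^{\rm c}(k\tau)$ and given the applied pulse, has a cell state that differs from $y$ by more than $C_1\bn$ somewhere in the block.
\item Before block $k$, give weight zero to members whose law is struck or whose state is farther than $C_1\bn$ from $z^{\rm c}(k\tau)$, and renormalize. Skip this step if no weight would remain.
\end{enumerate}
In every block take $\sigma_k=C_1\bn+\max_{i,j}\sup_{t,\omega}|Y_i-Y_j|$, with the maximum over members of positive weight.

\subsection{Observer Estimation Error}
\begin{proper}\label{order}
Consider two solutions of \eqref{z} on a block, with the same $Q$ and $v$, fluxes $f(z,v)+\varepsilon_1$ and $f(z,v)+\varepsilon_2$ for some $f\in\cL$, and currents $I_1$ and $I_2$. Their difference is
\[
u(t)=\Phi(t,0)u(0)-b\int_0^t\Phi(t,t')\begin{bmatrix}0\\1\end{bmatrix}\Big(\varepsilon_1-\varepsilon_2+\frac{I_1-I_2}{\cF}\Big)(t')\,dt',
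\]
where $0\le\Phi_{ij}\le C$, $\Phi_{22}\ge c$, $\Phi_{12}(t,t')\ge c(t-t')$ and $\Phi_{22}(t,t')=1+O(t-t')$. If $f$ is nondecreasing in $z$, the row sums of $\Phi$ are at most one.
\end{proper}
\begin{proof}
Let $l_1,l_2$ be the difference quotients of $f$ in $z_1,z_2$ between the two solutions. Then $\Phi$ is the transition matrix of
\[
M=\begin{bmatrix}-a_1&a_1\\a_2-bl_1&-a_2-bl_2\end{bmatrix}.
\]
This matrix is bounded, and its off-diagonal entries are nonnegative by Condition~\ref{c3}. Hence $\Phi$ is nonnegative and equals the identity up to $O(t-t')$. The lower bounds follow from $\dot\Phi_{22}\ge-C\Phi_{22}$ and $\dot\Phi_{12}=a_1(\Phi_{22}-\Phi_{12})$. If $l_1,l_2\ge0$, then $M\mathbf 1\le0$, so $\Phi\mathbf 1\le\mathbf 1$.
\end{proof}

For two models with predicted voltages $Y_1,Y_2$, define their \emph{discrepancy} by
\[
d=\E_\omega\,\frac1\tau\int_0^\tau(Y_1^\circ-Y_2^\circ)^2\,dt,
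\]
where $\E_\omega$ is the mean over pulses. It ignores every voltage difference that depends on time alone.

\begin{lemma}\label{sep}
Let two models have trajectories $z,\zeta$, laws $f,g$ and discrepancy $d$. The following bounds are uniform in the inputs, with suprema over $(t,\omega)$.
\begin{itemize}
\item[(i)] $\sup|\zeta_2-z_2|\le Cd^{1/25}$.
\item[(ii)] Under {\rm(C)}, for each $\xi>0$ there is $C_\xi$ such that $\sup|g(\zeta_2)-f(z_2)|^2\le\xi+C_\xi d$.
\item[(iii)] Under {\rm(R)}, let $f=\Psi\theta$, $g=\Psi\theta'$ and $\Delta=\|\zeta(0)-z(0)\|+\|\theta'-\theta\|$. Then $d\ge c\Delta^2$. Moreover, $\sup|\zeta_2-z_2|\ge c\Delta$, and $\zeta_2-z_2$ is $C\Delta$-Lipschitz in $\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\Delta=1$ in (i) and (ii), and assume $\Delta>0$ in (iii). Let $e=(\zeta-z)/\Delta$ and $\bar e=\sup|e_2|$.

\emph{Step 1: regularity.} By Property~\ref{order}, $z$ and $\zeta$ are Lipschitz in $\omega$, and at time $t$ they vary by at most $Ct$ over all pulses. The current cancels from the equation for $e$, whose only nonlinear term is $-b(g(\zeta,v)-f(z,v))/\Delta$. For $\Delta=1$ this term is bounded and Lipschitz in $(z,\zeta)$. In case (iii),
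\[
\frac{g(\zeta_2)-f(z_2)}{\Delta}=e_2\int_0^1\partial f\big(z_2+q(\zeta_2-z_2)\big)\,dq+\Psi(\zeta_2)\frac{\theta'-\theta}{\Delta}.
\]
Here the integral and the last term are bounded and Lipschitz in $(z_2,\zeta_2)$, because $\Psi$ is $C^2$. In all cases Gronwall's inequality gives $\|e\|+\|\dot e\|\le C$ and
\begin{equation}\label{smooth}
\|e(t,\omega)-e(t,\omega')\|\le C\int_0^t\big(\|z(t',\omega)-z(t',\omega')\|+\|\zeta(t',\omega)-\zeta(t',\omega')\|\big)\,dt'.
\end{equation}

\emph{Step 2: shortening a pulse.} For $i=1,2$ let
\[
G_i(t,\omega)=\int_0^1\partial^i\Gamma\big(z_2+q(\zeta_2-z_2),I_0(t)\big)\,dq .
\]
The difference of the predicted voltages is $\Delta\cdot P$, where $P=G_1e_2$ and $c\le G_1\le C$. Fix $t>0$ and let $\chi(t)$ be the oscillation of $P(t,\cdot)$ on $R_t$. By Step~1, $P(t,\cdot)$ is $C$-Lipschitz and $\chi(t)\le C_0t$ for a constant $C_0$.

Compare $\omega=(\lambda,t)$ with $\omega'=(\lambda,t-s)$, where $0<s\le t$. The trajectories coincide until $t-s$ and differ by $O(s)$ afterwards. At time $t$, both $z_2$ and $\zeta_2$ differ by $b\lambda s/\cF+O(s^2)$, whereas $e_2$ differs by only $O(s^2)$, by \eqref{smooth}. Therefore
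\begin{equation}\label{kink}
P(t,\omega)-P(t,\omega')=\frac{b\lambda s}{\cF}\,G_2(t,\omega)\,e_2(t,\omega)+O(s^2).
\end{equation}
Raising $\lambda$ from $-\delta$ to $\delta$ raises $z_2(t,\omega)$ and $\zeta_2(t,\omega)$ by at least $ct$. Since $\partial^3\Gamma\ge c$, it raises $G_2$ by at least $ct$. Thus $|G_2(t,\omega)|\ge ct$ for one of $\lambda=\pm\delta$, and for this choice \eqref{kink} gives $cts|e_2(t,\omega)|\le\chi+Cs^2$. Take $s=t\sqrt{\chi/(C_0\tau)}$, or let $s\to0$ if $\chi=0$. It follows that $|e_2(t,\omega)|\le C\sqrt\chi/t^2$.

On the rest of $R_t$, $P$ differs from its value at this pulse by at most $\chi$. Also, a pulse with $T>t$ gives the same state at time $t$ as the pulse with $T=t$. Hence
\begin{equation}\label{osc}
\sup_\omega|e_2(t,\omega)|\le C\sqrt{\chi(t)}/t^2 .
\end{equation}

\emph{Step 3: integration.} At some point of $R_t$, $P$ differs from its mean over $R_t$ by at least $\chi/2$. As $P$ is Lipschitz and $\chi\le C_0t$, the difference is at least $\chi/4$ on a subset of $R_t$ of area $c\chi^2$. With \eqref{osc}, this gives
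\begin{equation}\label{25}
\frac d{\Delta^2}\ge c\int_0^\tau\chi^4\,dt\ge c\int_0^\tau t^{16}\sup_\omega|e_2(t,\omega)|^8\,dt\ge c\,\bar e^{\,25}.
\end{equation}
The last step holds because $|\dot e_2|\le C$, so that $\sup_\omega|e_2|\ge\bar e/2$ on a time interval of length $c\bar e$. This proves (i).

\emph{Step 4: the law.} Assume (C) and put $h=(g-f)/\Delta$. The first equation of \eqref{z} gives $e_1(t,\omega)=e_1(0)\exp(-\int_0^ta_1)+O(\bar e)$. Integrating the second equation then yields, for $t_1<t_2$,
\begin{equation}\label{flux}
b\int_{t_1}^{t_2}h(\zeta_2(t,\omega))\,dt=e_1(0)\int_{t_1}^{t_2}a_2(t)\exp\Big(-\int_0^ta_1\Big)dt+O(\bar e).
\end{equation}
Take any sequence of pairs of models and inputs with $\bar e\to0$. The functions $h$ and $\zeta_2$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly to $h_\infty$ on $K$ and to $\zeta_\infty(t,\omega)$, and $e_1(0)\to\alpha$.

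The main term on the right of \eqref{flux} does not depend on $\omega$. Hence $h_\infty(\zeta_\infty(t,\omega))=q(t)$ for a continuous function $q$. For $t>0$, the range of $\zeta_\infty(t,\cdot)$ is an interval of length at least $ct$, and these intervals overlap for nearby times. So $q$ is constant. Applying \eqref{flux} to short intervals at the two ends of the block gives
\[
|\alpha|Q_{\rm m}\le\frac{bV_{\rm p}|q|}{1-r}\le|\alpha|Q_{\rm M}e^{-Q_{\rm m}\tau/V_{\rm res}}.
\]
By the inequality on $\tau$ in (C), $\alpha=q=0$.

For $\Delta=1$, this and (i) show that $d\to0$ forces $\sup|g(\zeta_2)-f(z_2)|\to0$. Since the laws are bounded, (ii) follows.

In case (iii), we may also assume $(\theta'-\theta)/\Delta\to\vartheta$. Then $h_\infty=\Psi\vartheta$ vanishes on an interval, so $\vartheta=0$. Also $e(0)\to0$, which contradicts $\|e(0)\|+\|\theta'-\theta\|/\Delta=1$. Therefore $\bar e\ge c$, and (iii) follows from \eqref{25} and \eqref{smooth}.
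\end{proof}

\subsection{Adaptation Law and Convergence}
The \emph{reference model} on block $k$ has the true initial state $z(k\tau)$ and the law $f_{k\tau}$. Denote its trajectory by $z^*$ and its predicted voltage by $Y_*$. Put $\varepsilon_k=\be$ if the law equals $f_{k\tau}$ throughout the block, and $\varepsilon_k=\be+1$ otherwise. By Property~\ref{order}, the true state satisfies
\begin{equation}\label{ref}
\|z(t)-z^*(t,\omega_k)\|\le C\varepsilon_k .
\end{equation}
Let $d_{k,j}$ be the discrepancy between member $j$ and the reference model, and let $\bar d_k=\sum_jp_jd_{k,j}$.

In each epoch, the \emph{comparator} is the member whose grid point and law are nearest to the true state and law at the start of the epoch. Ties are broken by a fixed rule. Write $j_k$ for the comparator on block $k$. If block $k$ ends an epoch, let $e^{-\kappa_k}$ be the fraction \eqref{share} that $j_k$ passes to $j_{k+1}$. Otherwise let $\kappa_k=0$.

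\begin{lemma}\label{lyap}
Suppose that on every block $\sigma_k\ge\bn$ and $|Y_j-Y_*|\le\sigma_k$ for all members of positive weight. Suppose also that the comparator is never pruned. Then, a.s.,
\begin{equation}\label{sum}
\sum_{k<N}\frac{\bar d_k}{\sigma_k^2}\le C\sum_{k<N}\Big(\frac{d_{k,j_k}}{\sigma_k^2}+\frac{\varepsilon_k}{\sigma_k}+\kappa_k\Big)+o(N).
\end{equation}
\end{lemma}
\begin{proof}
Take the Lyapunov function $\mathcal V_k=-\ln p_{j_k}\ge0$, evaluated at the start of block $k$. Condition on $\cG_k$, which fixes the weights, $\sigma=\sigma_k$, $\beta=\beta_k$ and the functions $Y_j,Y_*$. Set
\[
D_j=Y_j^\circ-Y_*^\circ,\qquad W=\bar Y_*+n_k-\sum_ip_i\bar Y_i .
\]
Then $|D_j|\le2\sigma$ and $|W|\le2\sigma$, and $W$ does not depend on $\omega_k$. By \eqref{ref}, the integrand in \eqref{law} is $(W+\rho-D_j)^2$, where $|\rho|\le C\varepsilon_k$ and $\rho$ does not depend on $j$. Up to a term common to all members, therefore,
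\[
\beta\ell_j=\beta X_j+O(\varepsilon_k/\sigma),\qquad X_j=\frac1\tau\int_0^\tau\big(D_j^2-2D_jW\big)(t,\omega_k)\,dt .
\]
The function $D_j(t,\cdot)$ has mean zero, and $|D_j^2-2D_jW|\le6\sigma|D_j|$. Hence
\[
\E X_j=d_{k,j},\qquad \E X_j^2\le36\sigma^2d_{k,j},\qquad|\beta X_j|\le1/6 .
\]
The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ now gives $\E e^{-\beta X_j}\le1-\beta d_{k,j}/2$.

Pruning other members can only raise the weight of the comparator. Thus \eqref{law} and \eqref{share} imply
\[
\mathcal V_{k+1}-\mathcal V_k\le U_k+C\varepsilon_k/\sigma+\kappa_k,\qquad U_k=\beta X_{j_k}+\ln\sum_jp_je^{-\beta X_j}.
\]
Here $|U_k|\le1/3$, and $\ln u\le u-1$ gives $\E[U_k\mid\cG_k]\le\beta d_{k,j_k}-\beta\bar d_k/2$. Sum over $k$ and apply the strong law to $U_k-\E[U_k\mid\cG_k]$.
\end{proof}

The next lemma controls the comparator. A non-monotone law may amplify errors exponentially. Under (S), however, the pulses make such amplification unlikely.

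\begin{lemma}\label{track}
Let $\be\le\eta$, and let $u_k$ be the distance between the comparator's state and the true state at time $k\tau$.
\begin{itemize}
\item[(i)] Under {\rm(M)}, $u_k\le\gamma+CH\eta$ throughout an epoch without jumps, including at its end.
\item[(ii)] Under {\rm(S)}, with $\gamma=\eta\le1/2$, there are variables $\bar u_k\in[0,1]$, determined by the end of the epoch, such that $u_k\le\bar u_k$ if the epoch has no jump. Their conditional means, given the start of the epoch, are at most $CH\eta\ln(1/\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
The initial distance is at most $\gamma$. Without jumps, the battery and the comparator obey either one of their two laws up to flux perturbations of size at most $2\eta$. Clipping does not increase the distance to a point of $J^2$. So (i) follows from Property~\ref{order}, applied with the true law.

For (ii), number the blocks of the epoch from zero. Let $\varphi_k(z;\lambda,T)$ be the map of block $k$ under the comparator's law, defined for all real $\lambda$, and let $\Pi$ denote clipping. Given the start of the epoch, these maps are deterministic by (S). By Property~\ref{order} they preserve order in $z$, and
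\[
\varphi_k(z;\lambda+s,T)\ge\varphi_k(z;\lambda,T)+csT\,\mathbf 1\qquad(s\ge0).
\]
Start two sequences $z_k^\pm$ at the comparator's grid point, and set
\[
z_{k+1}^\pm=\Pi\varphi_k\big(z_k^\pm;\lambda_k\pm C_2\eta/T_k,\,T_k\big).
\]
Without jumps, the true state follows $\varphi_k(\cdot\,;\omega_k)$ up to $O(\eta)$ per block. The initial distance adds $O(\eta)$ in the first block. For large $C_2$, induction therefore places both the true state and the comparator's state between $z_k^-$ and $z_k^+$ for all $k\ge1$. Put $\bar u_0=\eta$, and $\bar u_k=\|z_k^+-z_k^-\|$ for $k\ge1$.

A shifted pulse differs in distribution from an unshifted one by at most
\[
\frac1\tau\int_0^\tau\min\Big\{1,\frac{C_2\eta}{2\delta T}\Big\}dT\le C\eta\ln(1/\eta)
\]
in total variation. The states $z_k^+$ and $z_k^-$ are the same $J^2$-valued function of $k$ independent shifted pulses. Their conditional means thus differ by at most $Ck\eta\ln(1/\eta)$. Finally, $z_k^+\ge z_k^-$ always, so $\bar u_k\le\mathbf 1^\top(z_k^+-z_k^-)$. Taking conditional means proves (ii).
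\end{proof}

\begin{theorem}\label{main}
Let Conditions \ref{c1}--\ref{c4} hold. The observer \eqref{law}--\eqref{est} has the following properties.
\begin{itemize}
\item[(a)] For every tuning and every realization, $\|\tilde x(t)\|\le2\bar w+e^{-Q_{\rm m}t/V_{\rm res}}$. If $\cL=\{\Psi\theta:\|\theta\|\le\gamma_\theta\}$, then also $\|\tilde\theta\|\le2\gamma_\theta$.

\item[(b)] Assume {\rm(M)} or {\rm(S)}, and use the fixed tuning with $\be\le\eta\le1/2$. Put
\[
\mathcal B=\sqrt\eta\,\ln(1/\eta)+\nu\big(\eta^{-1/2}+\ln|\cL_\eta|\big).
\]
Then $\av{\|\tilde x\|^2}\le C\mathcal B^{2/25}$ a.s. If {\rm(R)} also holds, then $\av{\|\tilde x\|^2+\|\tilde\theta\|^2+\tilde Q_x^2}\le C\mathcal B$ a.s.

\item[(c)] Assume {\rm(M)} or {\rm(S)}. Let $\be=0$, let the law jump $O(\sqrt t)$ times in $[0,t]$, and use the refined tuning. Then, for every $\bn$,
\[
\av{\|\tilde x\|^2}=0\quad\text{a.s.}
\]
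Moreover, $\av{\tilde Q_x^2}=0$ a.s.\ under {\rm(C)}, and $\av{\|\tilde\theta\|^2}=0$ a.s.\ under {\rm(R)}.

\item[(d)] Assume {\rm(M)} and {\rm(R)}. Let $\theta$ be constant, let $0<\be\le\bn$, and use the pruned tuning. Then
\[
\av{\|\tilde x\|^2+\|\tilde\theta\|^2+\tilde Q_x^2}^{1/2}\le C\,(\be\,\bn^2)^{1/3}\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Both $z_2$ and $\hat z_2$ lie in $[y-\bar w,y+\bar w]$, so $|\tilde z_2|\le2\bar w$. The state bound follows from $\dot{\tilde z}_1=a_1(\tilde z_2-\tilde z_1)$ and $\|\tilde x\|\le\|\tilde z\|$. The estimate $\hat\theta$ is a convex combination of admissible parameters.

For the other parts we first bound the errors in terms of $\bar d_k$. Since $\frac{d}{dt}\tilde z_1^2\le a_1(\tilde z_2^2-\tilde z_1^2)$, we have $\av{\|\tilde x\|^2}\le C\av{\tilde z_2^2}$. Projection onto an interval that contains $z_2$ does not increase the error. Hence \eqref{ref} gives $|\tilde z_2|\le\sum_jp_j|z_2^j-z_2^*|+C\varepsilon_k$ on block $k$. The flux and parameter errors are likewise bounded by their weighted deviations from the reference model, plus $C\varepsilon_k$. Lemma~\ref{sep} and Jensen's inequality now yield
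\begin{align}
\av{\|\tilde x\|^2}&\le C\av{\bar d_k}^{2/25}+C\av{\varepsilon_k^2},\label{r1}\\
\av{\tilde Q_x^2}&\le2\xi+2C_\xi\av{\bar d_k}+C\av{\varepsilon_k^2}&&\text{under (C), for all }\xi>0,\label{r2}\\
\av{\|\tilde x\|^2+\|\tilde\theta\|^2+\tilde Q_x^2}&\le C\av{\bar d_k}+C\av{\varepsilon_k^2}&&\text{under (R)}.\label{r3}
\end{align}
Also, by Property~\ref{order}, $d_{k,j_k}\le C(u_k+\eta)^2$ in epochs without jumps, and $d_{k,j_k}\le C$ always.

(b) The scale $\sigma_k$ is constant and satisfies the hypotheses of Lemma~\ref{lyap}. Epochs with jumps contain an asymptotic fraction at most $C\nu H$ of the blocks. Lemma~\ref{track}, with the strong law applied over epochs in case (S), gives
\[
\av{d_{k,j_k}}\le CH\eta\ln(1/\eta)+C\nu H .
\]
At the end of an epoch, $\kappa_k$ is at most $C\ln(1/\eta)$, plus $\ln|\cL_\eta|$ if the comparator's law changes. Such a change requires a jump. Finally, $\av{\varepsilon_k^2}\le C\av{\varepsilon_k}\le C(\eta+\nu)$. Thus \eqref{sum} gives
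\[
\av{\bar d_k}\le C\Big(H\eta+\frac1H\Big)\ln\frac1\eta+C\nu\big(H+\ln|\cL_\eta|\big)\le C\mathcal B .
\]
Apply \eqref{r1} and \eqref{r3}. If $\mathcal B>1$, the first claim holds because $\tilde x$ is bounded.

(c) Let $N\ge i$ be the number of blocks in the first $i$ epochs. We show that the right side of \eqref{sum} is $o(N)$. By the estimates in (b), tracking and transfers between grid points contribute at most
\[
C\sum_{l\le i+1}H_l\sqrt{\eta_l}\,\ln(1/\eta_l)=o(N).
\]
In case (S) there is also a martingale whose $l$th increment is $O(H_l)=O(l^{1/4})$; it is $o(i)$ by the strong law. There are $O(\sqrt N)$ jumps and $O(i^{1/4})$ refinements. Each contributes $O(H_{i+1}+\ln|\cL_{\eta_{i+1}}|)=O(i^{1/4})$, for a total of $o(N)$. An incomplete epoch adds $O(i^{1/4})$ to the left side. Hence $\av{\bar d_k}=0$ and $\av{\varepsilon_k^2}=0$. Apply \eqref{r1}--\eqref{r3} and let $\xi\to0$.

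(d) Here $\be\le\gamma\le\bn$ and $H\eta\le2\gamma$. By Lemma~\ref{track}, $u_k\le C\gamma$. The comparator's law is fixed and is within $\be$ of the true law. For large $C_1$, Property~\ref{order} shows that neither pruning rule affects the comparator, and that $|Y_{j_k}-Y_*|\le C_1\bn$. The hypotheses of Lemma~\ref{lyap} then hold by the definition of $\sigma_k$. In addition, $d_{k,j_k}\le C\gamma^2$. Consecutive comparators are within $C\gamma$ of each other at the end of an epoch, so $\kappa_k\le C$ there.

We next show that eventually $\sigma_k\le C\bn$. Let $\Psi\theta'\in\cL_\eta$ satisfy $\|\theta'-\theta\|\ge C_3\bn$. Apply Lemma~\ref{sep}(iii) to the reference model and to the model with this law started at $z^{\rm c}(k\tau)$. With conditional probability at least $c$, the applied pulse makes their cell states differ by at least $cC_3\bn$ somewhere in the block. The reference cell state is within $\bar w+C\be\le C\bn$ of $y$. So, for large $C_3$, the law is struck with conditional probability at least $c$ in each block.

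Since $\cL_\eta$ is finite, all such laws are a.s.\ struck in finite time. Afterwards, every member of positive weight has state and parameter within $C\bn$ of the true ones. Thus $\bn\le\sigma_k\le C\bn$, and \eqref{sum} gives
\[
\av{\bar d_k}\le C\big(\gamma^2+\be\bn+\bn^2/H\big)\le C\gamma^2,
\]
because $\be\bn\le\gamma^2$ and $\bn^2/H\le\be\bn^2/\gamma=\gamma^2$. Apply \eqref{r3}.
\end{proof}

\begin{remark}
Part (a) is the UUB conclusion of \cite[Theorem 1]{ASMH}. Its state bound is an elementary consequence of the decoupling in \eqref{z}, and uses only $Q\ge Q_{\rm m}$ and $|y-z_2|\le\bar w$. It therefore remains valid if Condition~\ref{c4} fails or the flux is arbitrary. The improvement lies in (b)--(d). The exponents in (b) are not claimed to be optimal.
\end{remark}

\begin{corollary}\label{point}
Assume {\rm(R)}, a constant $\theta$, and $\partial(\Psi\theta)\ge\mu>0$ on $K$. Let $\bar\theta(t)=t^{-1}\int_0^t\hat\theta$. Let $\bar x$ be the state estimate from one further copy of \eqref{z}, which starts in $J^2$, uses the law $\Psi\bar\theta(k\tau)$ on block $k$, and is clipped after each block. In case {\rm(c)} of Theorem~\ref{main}, $\bar\theta(t)\to\theta$ and $\bar x(t)-x(t)\to0$ a.s. In case {\rm(d)},
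\[
\limsup_{t\to\infty}\big(\|\bar x(t)-x(t)\|+\|\bar\theta(t)-\theta\|\big)\le C\mu^{-1}(\be\bn^2)^{1/3}\quad\text{a.s.}
\]
\end{corollary}
\begin{proof}
By the Cauchy--Schwarz inequality, $\limsup\|\bar\theta-\theta\|\le\av{\|\tilde\theta\|^2}^{1/2}$. In Property~\ref{order} we now have $l_1=0$ and $l_2\ge\mu$, so
\[
\mathbf 1-\Phi(\tau,0)\mathbf 1=b\int_0^\tau\Phi(\tau,t)\begin{bmatrix}0\\1\end{bmatrix}l_2(t)\,dt\ge c\mu\mathbf 1 .
\]
Over one block, the error of the copy is therefore multiplied by at most $1-c\mu$ and increased by at most $C(\|\bar\theta(k\tau)-\theta\|+\be)$. Within the block it grows by at most the same amount. Both claims follow.
\end{proof}

\section{Limits of Accuracy}
In this section $Q$ is constant and $V_R$ depends only on $I$. An observer is any causal, possibly randomized, estimator that sees the voltage, the current and the pulses. It \emph{attains radius $R$} on a family of scenarios if $\av{\|\tilde x\|^2}\le R^2$ a.s.\ in each of them. Every family below includes all deterministic voltage errors bounded by $\bn$, and the law is known to the observer.

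\begin{theorem}\label{lower}
The following bounds hold for every observer.
\begin{itemize}
\item[(i)] Let $f=0$, and let $\varepsilon$ range over all deterministic signals bounded by $\be>0$. In place of \eqref{pulse}, let the current on each block be chosen before that block from past data and private randomness, by any rule that keeps $|I|\le I_{\rm M}$ and $z\in J^2$. Then $R\ge c\min\{\bn,(\be\bn^2)^{1/3}\}$.
\item[(ii)] Let $f=0$ and $\be=0$, with unknown initial state. Let the current be a prescribed function of time, without pulses, under which some trajectory stays at distance at least $d_0>0$ inside $J^2$. Then $R\ge c\min\{\bn,d_0\}$.
\item[(iii)] For all small $\delta$, there are a law that is linear and decreasing on $J$, and a family of scenarios satisfying Conditions \ref{c1}--\ref{c4} with $\be=0$, on which $R\ge c\bn$.
\end{itemize}
\end{theorem}
\begin{proof}
For (ii), let $z$ be that trajectory and put $s=\min\{d_0,\bn/\sup_J\partial\Gamma\}$. Then $z+s\mathbf 1$ is also a trajectory, and an admissible error makes the two voltage records identical. Hence $2R\ge s$.

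For (i) and (iii), clip the estimates to $[0,1]^2$, which does not increase their errors. By the theorems of Fubini and Fatou, it suffices to bound $\av{\E\|\tilde x\|^2}$ from below for a randomly drawn scenario.

\emph{A bounded noise that hides smooth signals.} Let $\mathsf P$ be the distribution of Brownian motion on $[0,\tau]$ with a standard normal initial value. Put $\|g\|_*^2=g(0)^2+\int_0^\tau\dot g^2$. By the Cameron--Martin theorem, the translate of $\mathsf P$ by $g$ has a density $\Lambda_g$ with $\int\sqrt{\Lambda_g}\,d\mathsf P=\exp(-\|g\|_*^2/8)$. Let $\psi(w)$ be the multiple of $\max\{0,1-\sup|w|\}$ for which $\psi^2\mathsf P$ is a probability measure. As $\psi$ is bounded and Lipschitz,
\[
\big\|\psi(\cdot-g)\sqrt{\Lambda_g}-\psi\big\|_{L^2(\mathsf P)}\le C\big\|\sqrt{\Lambda_g}-1\big\|_{L^2(\mathsf P)}+C\sup|g|\le C\|g\|_* .
\]
Draw $n/\bn$ independently from $\psi^2\mathsf P$ on each block. Then $|n|\le\bn$. The Hellinger affinity between the noise on a block and its translate by $g$ is at least $1-C\|g\|_*^2/\bn^2$.

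Suppose that two scenarios apply the same current whenever their past data agree, and that their cell states then differ by a deterministic function $D(t)$. Since $\dot z_2$ is bounded and $V_R(I)$ cancels, their noiseless voltages differ by a function $g$ with $|g|+|\dot g|\le C(|D|+|\dot D|)$. Condition on the private randomness, and then successively on the blocks. The two records, up to a given block, have affinity at least $1-C\Sigma/\bn^2$, where
\[
\Sigma=\sum_k\ \operatorname*{ess\,sup}_{\text{block }k}\,\big(D^2+\dot D^2\big)
\]
is summed up to that block. If $\Sigma\le c\bn^2$ for a small enough $c$, their total variation distance is at most $1/2$. At any time $t$ covered by the records, the two mean squared errors in $x_2$ then sum to at least $D(t)^2/4$.

\emph{Proof of (i).} Put $\varepsilon_*=\min\{\be,\bn\}$ and $S=\tau\lceil C_4(\bn/\varepsilon_*)^{2/3}\rceil$, with $C_4$ large. Divide time into segments of length $2S$ and draw independent fair signs $\varsigma_i$. On segment $i$, let $\varepsilon=\alpha\varepsilon_*\varsigma_i$ in the first half and $\varepsilon=-\alpha\varepsilon_*\varsigma_i$ in the second, where $0<\alpha\le1$.

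Flip $\varsigma_i$ and keep the other signs. By \eqref{plant}, nothing changes before segment $i$. Within it, $x_1$ changes by a triangular function of height $2rb\alpha\varepsilon_*S$. The difference $x_2-x_1$ obeys a stable scalar equation, so it and its derivative change by $O(\alpha\varepsilon_*)$. For large $C_4$, therefore, $|D|\ge c\alpha\varepsilon_*S$ on the middle half of the segment. Up to the end of the segment,
\[
\Sigma\le C\alpha^2\varepsilon_*^2S^3\le C\alpha^2\bn^2 .
\]
Fix $\alpha$ small and average over the signs. On the middle half of every segment, $\E\|\tilde x\|^2\ge c(\varepsilon_*S)^2\ge c(\varepsilon_*\bn^2)^{2/3}$, which proves (i).

\emph{Proof of (iii).} Let $z^0$ be the midpoint of $J$. Take $f=-\mu(z_2-z^0)$ on $J$, extended by constants. In the variable $z-z^0\mathbf 1$, the system \eqref{z} is linear and controllable from $I$. Its matrix has one positive eigenvalue $\alpha$, with a positive eigenvector $u$. This eigenvalue ranges over $(0,\infty)$ as $\mu$ does, so choose $\mu$ with $e^{\alpha\tau}=2$. For independent fair signs $\varsigma_i$ and a small $s>0$, set
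\[
z(0)=z^0\mathbf 1+s\,u\sum_{i\ge0}2^{-i}\varsigma_i .
\]
On block $k$, let $I_0$ be the sum of two minimum-energy currents. The first steers $s\varsigma_ku$ to zero over the block. The second steers to zero the displacement left by pulse $k-1$. By superposition, $z(k\tau)-z^0\mathbf 1$ equals $s\,u\sum_{i\ge0}2^{-i}\varsigma_{k+i}$ plus that displacement. Thus $z-z^0\mathbf 1$ and $I_0$ are $O(s+\delta)$, and Conditions \ref{c1}--\ref{c4} hold for small $s$ and $\delta$.

Flipping $\varsigma_{k+1}$ leaves the current unchanged through block $k$, and gives $|D(t)|=s\,2^{-k}e^{\alpha t}u_2$ until then. Hence $\Sigma\le Cs^2$, while $|D|\ge su_2$ on block $k$. Taking $s$ to be a small multiple of $\bn$ proves (iii).
\end{proof}

\begin{remark}
The law $f=0$ is monotone and belongs to every class $\{\Psi\theta\}$. In the setting of this section, under (M) and (R) with constant $\theta$, Theorem~\ref{main}(a),(d) and Theorem~\ref{lower}(i) thus determine the best attainable radius up to constant factors. It is $\min\{\bn,(\be\bn^2)^{1/3}\}$.
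\end{remark}

\section{Concluding Remarks}
Under Conditions \ref{c1}--\ref{c4}, with a monotone law or scheduled operation, bounded voltage errors impose no floor on the mean-square accuracy of charge-state estimation in a DRFB. The information comes from the curvature of the Nernst relation, which the pulses reveal. It is lost in the description $y=x_2+w$ with an arbitrary bounded $w$.

The results are theoretical and have not been tested on a battery. They concern sustained operation inside the operating range, rather than a single discharge to empty. They require the voltage curve to be known and do not cover unmodelled relaxation after a pulse. The constants deteriorate as $\delta\to0$. Those under (C) and (R) come from a compactness argument and are not explicit. The size of the bank grows exponentially with the number of basis functions, and an observer of the same order as that of \cite{ASMH} with these guarantees remains to be found.

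\begin{thebibliography}{99}
\bibitem{ASMH} P. Ascencio, K. Smith, C. W. Monroe and D. Howey. An adaptive observer design for charge-state and crossover estimation in disproportionation redox flow batteries undergoing self-discharge. arXiv:1903.04073, 2019.
\bibitem{ASHM} P. Ascencio, K. Smith, D. Howey and C. W. Monroe. A state observer design for simultaneous estimation of charge state and crossover in self-discharging disproportionation redox flow batteries. arXiv:1905.11396, 2019.
\bibitem{TD} H. Taghavifar and B. Delgado Aguilar. Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation. arXiv:2608.30977, 2026.
\bibitem{MKZ} S. Muntwiler, J. K\"ohler and M. N. Zeilinger. MHE under parametric uncertainty: robust state estimation without informative data. arXiv:2312.14049, 2023.
\bibitem{Meijer} T. J. Meijer, V. S. Dolk, M. S. Chong, R. Postoyan, B. de Jager, D. Ne\v{s}i\'c and W. P. M. H. Heemels. Joint parameter and state estimation of noisy discrete-time nonlinear systems: a supervisory multi-observer approach. arXiv:2109.12450, 2021.
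\bibitem{GP} A. Goldenshluger and B. T. Polyak. Estimation of regression parameters with arbitrary noise. \emph{Mathematical Methods of Statistics}, 2:18--29, 1993.
\bibitem{Gran} O. N. Granichin. Nonminimax filtering in unknown irregular constrained observation noise. \emph{Automation and Remote Control}, 63(9):1482--1488, 2002.
\bibitem{GL} A. Glushchenko and K. Lastochkin. Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design. arXiv:2604.21384, 2026.
\bibitem{ZDH} S. Zhao, S. R. Duncan and D. A. Howey. Observability analysis and state estimation of lithium-ion batteries in the presence of sensor biases. arXiv:1510.06553, 2015.
\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32:151--178, 1998.
\bibitem{Zhang} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52(4):1307--1321, 2006.
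\bibitem{GTMK} K. Greenewald, A. Tewari, S. Murphy and P. Klasnja. Action centered contextual bandits. \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{Combes} P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon. Adding virtual measurements by signal injection. \emph{American Control Conference}, 2016.
\bibitem{Musavi} N. Musavi, Z. Guo, G. Dullerud and Y. Li. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. arXiv:2411.00656, 2024.
\bibitem{FGS} F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise for order-preserving random dynamical systems. arXiv:1503.08737, 2015.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Hautus} M. L. J. Hautus. Strong detectability and observers. \emph{Linear Algebra and its Applications}, 50:353--368, 1983.
\end{thebibliography}

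\end{document}
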